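\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\mucrit}{\hat{\mu}_{\mathrm{crit}}}

\begin{document}
\title{A Short Proof of the Step-Size Bound and\\
Misadjustment of the Delayed Block LMS Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khan and Gustafsson gave first-order formulas for the step-size bound and the
steady-state excess mean square error (MSE) of the delayed block
least-mean-square (DBLMS) algorithm. Their derivation, like the later exact
analysis of delayed LMS, sets up a system of equations for lagged moments and
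assumes that a steady state exists. We give a shorter proof that does neither.
Orthogonality expresses the learning curve through one deterministic impulse
response, and a telescoping sum bounds the energy of that response. This proves
convergence up to the stated bound and gives the excess MSE with an explicit
one-sided remainder, for every filter length, delay, and block size. The two
moment relations shared with the original derivation are proved for white
Gaussian input. For coloured input they are approximations, without which the
published formulas are shown to fail. The same argument supplies the exact
result in that case.
\end{abstract}

\begin{IEEEkeywords}
Block processing, DBLMS, mean-square stability, misadjustment, pipelining,
step size
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{DAPTIVE} filters for equalization, echo cancellation, and
system identification commonly use the least-mean-square (LMS) algorithm, whose
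feedback loop must close within one sample period. The delayed LMS (DLMS)
algorithm \cite{long} relaxes this requirement by accepting updates that are
$D$ iterations old. The block LMS (BLMS) algorithm \cite{clark} relaxes it by
updating once every $L$ samples. The delayed block LMS (DBLMS) algorithm does
both, for a speedup of $S=(D+1)L$. In each case the designer needs to know which
step sizes remain usable and how much error they leave.

For DLMS, convergence in the mean was settled by Kabal \cite{kabal}. Long
\textit{et al.} \cite{long} obtained an approximate mean-square bound, and later
work expressed stability as an eigenvalue problem \cite{rupp} or an implicit
algebraic condition \cite{ernst}. For BLMS, the mean-square analysis is due to
Feuer \cite{feuer}; see also the recent treatments \cite{aria,valeyre}.

Khan and Gustafsson \cite{kg} treated the two together. Their main result is
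the following step-size bound and steady-state excess mean square error (MSE)
for an $N$-tap DBLMS filter:
\begin{align}
\mucrit&=\frac{2}{(\rho N+2(D+\rho)L)\sigma^2},\label{eq:kg1}\\
\xi_\infty&\approx\frac{\rho N\eta J}{2-(\rho N+2(D+\rho)L)\eta}.\label{eq:kg2}
\end{align}
Here $\sigma^2$ is the input power, $\eta=\hat\mu\sigma^2$ is the normalized
step size, $J$ is the error power of the Wiener filter, and $\rho\ge1$ measures
the eigenvalue spread. The derivation starts from the independence assumption
and two approximate moment relations. It then forms $D+1$ coupled recursions for
lagged moments and reduces them by further approximations.

The simplest later treatment that we know is that of Khan \cite{delta}, which
covers white input, $L=1$, and tap-dependent delays. It keeps the lag recursions
exact, assumes that they converge, and solves the resulting $D\times D$ system
with a trigonometric trial solution.

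In this paper, we obtain (\ref{eq:kg1}) and (\ref{eq:kg2}) from the two moment
relations alone, using Pythagoras' theorem and the Cauchy--Schwarz inequality.
The whole proof is Section~\ref{sec:steady}. It solves no linear system and
quotes no stability theorem, and it proves that the steady state exists. The
results are:
\begin{itemize}
\item For all $N$, $D$, $L$, and $\rho$ under the moment relations of \cite{kg}:
convergence below the bound, (\ref{eq:bound}), and the excess MSE with its
remainder, (\ref{eq:main}). For white Gaussian input the relations are proved,
with a constant no larger than that of \cite{kg}.
\item As consequences, the optimum step size, (\ref{eq:opt}), and the transient
law, (\ref{eq:area}) and (\ref{eq:geom}).
\item For coloured Gaussian input without the moment approximations: a
counterexample to (\ref{eq:kg1}), a valid bound, (\ref{eq:colbound}), and the
exact misadjustment, (\ref{eq:F}).
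\end{itemize}

The tools come from the literature on delay equations. Reducing a second moment
to a convolution with the squared impulse response is the method of Appleby
\textit{et al.} \cite{amr} in continuous time, and Shaikhet \cite{shaikhet} gave
exact mean-square criteria in discrete time. Our impulse response is the one
that Arjevani \textit{et al.} \cite{arjevani} study through its poles, and
Ballotta \textit{et al.} \cite{ballotta} compute its energy from a lag system.
Telescoping the squared norm of an advanced iterate is familiar from delayed
gradient methods \cite{stich}. Our contribution is the observation that this
telescoping, applied to the impulse response, gives exactly the constants in
(\ref{eq:kg1}) and (\ref{eq:kg2}).

Section~II recalls the earlier algorithms, and Section~III sets up the DBLMS
model. Section~IV contains the steady-state and transient proofs. Section~V
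discusses sharpness and coloured input, and Section~VI concludes.

\section{LMS and Related Algorithms}
\subsection{The LMS and DLMS Algorithms}
With input vector $\bx_n$, desired signal $d_n$, and error
$e_n=d_n-\bx_n^T\bw_n$, the DLMS update is
$\bw_{n+1}=\bw_n+\hat\mu e_{n-D}\bx_{n-D}$. LMS is the case $D=0$. For white
Gaussian input, the first-order bound of \cite{long} is
\begin{equation}\label{eq:dlms}
\hat\mu<\frac{2}{(N+2+2D)\sigma^2}.
\end{equation}

\subsection{The BLMS Algorithm}
Let the $L\times N$ matrix $\bX_k$ hold the input vectors of block $k$ as rows,
and let $\mathbf{e}_k=\mathbf{d}_k-\bX_k\bw_k$. The BLMS update is
$\bw_{k+1}=\bw_k+\hat\mu\bX_k^T\mathbf{e}_k$, where $\hat\mu=\mu/L$ is the
effective step size. The corresponding bound \cite{feuer} is
\begin{equation}\label{eq:blms}
\hat\mu<\frac{2}{(N+L+1)\sigma^2}.
\end{equation}
Both bounds will reappear as special cases. Neither is used in the proof.

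\section{The DBLMS Algorithm}
\subsection{Coefficient Update Equation}
The DBLMS update is $\bw_{k+1}=\bw_k+\hat\mu\bX_{k-D}^T\mathbf{e}_{k-D}$ with
$\hat\mu>0$. Data start at block $0$, so $\bw_0=\dots=\bw_D$ is a fixed vector.

As in \cite{kg}, we work under the independence assumption. The rows of all
$\bX_k$ are independent zero-mean Gaussian vectors with positive definite
covariance $\bR$. Further, $\mathbf{d}_k=\bX_k\bw^*+\bz_k$, where the entries of
the $\bz_k$ are i.i.d., zero mean, and independent of the input. Their variance
$J$ is written $\xi_{\min}+\sigma_z^2$ in \cite{kg}. In terms of the eigenvalues
$\lambda_i$ of $\bR$,
\begin{equation*}
\sigma^2=\frac1N\sum_i\lambda_i,\qquad
\rho=\frac{1}{N\sigma^4}\sum_i\lambda_i^2 .
\end{equation*}

For $k\ge0$, the coefficient error $\bv_k=\bw_k-\bw^*$ obeys
\begin{equation}\label{eq:update}
\bv_{k+D+1}=\bv_{k+D}+\bg_k,\quad \bg_k=\hat\mu\bX_k^T(\bz_k-\bX_k\bv_k).
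\end{equation}
We give random vectors the inner product
$\langle\mathbf{p},\mathbf{p}'\rangle=\E[\mathbf{p}^T\bR\mathbf{p}']$, with norm
$\|\cdot\|$. The excess MSE is then $\xi_k=\|\bv_k\|^2$, and the misadjustment
is $M=\xi_\infty/J$.

\subsection{Moments of the Update}
Choose coordinates in which $\bR$ is diagonal. Let $\E_k$ and $\Var_k$ be
conditional on the blocks before $k$, which determine $\bv_0,\dots,\bv_{k+D}$.
Conditionally, $\bg_k/\hat\mu$ is a sum of $L$ independent copies of $\bx e$,
where $e=z-\bx^T\bv_k$. We have $\E_k[x_ie]=-\lambda_iv_{k,i}$ and, because
$\E[x_i^4]=3\lambda_i^2$,
\begin{equation*}
\E_k[x_i^2e^2]=\lambda_i(J+\bv_k^T\bR\bv_k)+2\lambda_i^2v_{k,i}^2 .
\end{equation*}
Therefore
\begin{equation}\label{eq:exact}
\begin{aligned}
\E_k[g_{k,i}]&=-L\hat\mu\lambda_iv_{k,i},\\
\Var_k[g_{k,i}]&=L\hat\mu^2\lambda_i
\bigl(\lambda_iv_{k,i}^2+\bv_k^T\bR\bv_k+J\bigr).
\end{aligned}
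\end{equation}
For white input, $\lambda_i=\sigma^2$, summing over $i$ gives
\begin{align}
\langle\bg_k,\bv_j\rangle&=-a\langle\bv_k,\bv_j\rangle,
\qquad 0\le j\le k+D,\label{eq:H1}\\
\|\bg_k\|^2&=q\xi_k+c,\label{eq:H2}
\end{align}
where
\begin{equation}\label{eq:const}
a=L\eta,\qquad q=\rho PL\eta^2,\qquad c=\rho NL\eta^2J,
\end{equation}
with $\rho=1$ and $P=N+L+1$.

In \cite[Sec.~IV-A]{kg}, the same relations are adopted for every spectrum, by
replacing eigenvalues with their averages, and with
$P=N+2L$.\footnote{Only the cases $k\le j\le k+D$ of (\ref{eq:H1}) occur in
\cite{kg}. Including $j<k$ does not change $\xi_k$. Indeed, those cases,
(\ref{eq:update}), and (\ref{eq:H2}) determine all $\langle\bv_k,\bv_j\rangle$
with $|k-j|\le D$ by induction. A process satisfying every case is obtained from
$\bg_k=-a\bv_k+\bu_k$, with independent zero-mean $\bu_k$ and
$\|\bu_k\|^2=(q-a^2)\xi_k+c$.}
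To cover both settings at once, we allow any $\rho\ge1$ and any $P>L$.

\section{Convergence of the DBLMS Algorithm}
This section uses only $\bv_0=\dots=\bv_D$, the recursion
$\bv_{k+D+1}=\bv_{k+D}+\bg_k$, and (\ref{eq:H1})--(\ref{eq:const}).

\subsection{Steady-State Analysis}\label{sec:steady}
\subsubsection{Orthogonal expansion}
Put $\bu_k=\bg_k+a\bv_k$, so that
\begin{equation}\label{eq:filter}
\bv_{k+D+1}=\bv_{k+D}-a\bv_k+\bu_k .
\end{equation}
By (\ref{eq:H1}), $\bu_k$ is orthogonal to $\bv_0,\dots,\bv_{k+D}$. By
(\ref{eq:filter}), it is then orthogonal to every earlier $\bu_j$. By
(\ref{eq:H2}), $\|\bu_k\|^2=b\xi_k+c$, where $b=q-a^2>0$.

The impulse response of (\ref{eq:filter}) is given by $h_k=0$ for $k<0$ and
\begin{equation}\label{eq:h}
h_0=1,\qquad h_{k+1}=h_k-ah_{k-D},\quad k\ge0 .
\end{equation}
Thus $\bv_k=h_k\bv_0+\sum_{j\ge0}h_{k-D-1-j}\bu_j$, and Pythagoras' theorem
gives
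\begin{equation}\label{eq:conv}
\xi_k=h_k^2\xi_0+\sum_{j=0}^{k-D-1}h_{k-D-1-j}^2\,(b\xi_j+c).
\end{equation}

Let $G=\sum_kh_k^2$, and suppose that $bG<1$. By induction, $\xi_k\le B$, where
$B=(\xi_0\max_kh_k^2+cG)/(1-bG)$. In (\ref{eq:conv}), the weight of each fixed
term tends to $0$, and the total weight in the sum tends to $G$. Hence the upper
and lower limits of $\xi_k$ satisfy
\begin{equation}\label{eq:limits}
\overline{\xi}\le G(b\overline{\xi}+c),\qquad
\underline{\xi}\ge G(b\underline{\xi}+c).
\end{equation}
It follows that $\xi_k$ converges, with limit
\begin{equation}\label{eq:limit}
\xi_\infty=\frac{c}{1/G-b}.
\end{equation}

\subsubsection{Energy of the impulse response}
Let $G_n=\sum_{k<n}h_k^2$. For $k\ge0$ and $0\le s\le D$, (\ref{eq:h}) gives
\begin{equation}\label{eq:shift}
h_{k+s}=h_k-a\sum_{t=D-s+1}^{D}h_{k-t}.
\end{equation}
By Cauchy--Schwarz, $\sum_{k<n}h_kh_{k-t}\le G_n$ for $t\ge0$, so
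\begin{equation}\label{eq:cs}
\sum_{k<n}h_kh_{k+s}\ge(1-sa)G_n .
\end{equation}
Now square $h_{k+D+1}=h_{k+D}-ah_k$ and sum over $0\le k<n$. Since $h_D=1$,
\begin{equation}\label{eq:tele}
1-h_{n+D}^2=2a\sum_{k<n}h_kh_{k+D}-a^2G_n\ge(b+\delta)G_n,
\end{equation}
where
\begin{equation}\label{eq:delta}
\delta=2a(1-Da)-q=L\eta\bigl(2-(\rho P+2DL)\eta\bigr).
\end{equation}
The condition $\delta>0$ reads
\begin{equation}\label{eq:bound}
\boxed{\;\hat\mu<\mucrit=\frac{2}{(\rho P+2DL)\sigma^2}.\;}
\end{equation}
Under it, (\ref{eq:tele}) gives $1/G\ge b+\delta$. Hence $bG<1$, so $\xi_k$
converges and $\xi_\infty\le c/\delta$.

\subsubsection{The remainder}
Whenever $G<\infty$, put $r_s=G^{-1}\sum_kh_kh_{k+s}$ and $\alpha=r_D$. The
identity in (\ref{eq:tele}) with $n\to\infty$, and (\ref{eq:shift}) with $s=D$,
give
\begin{equation}\label{eq:G}
1/G=2a\alpha-a^2,\qquad \alpha=1-a(r_1+\dots+r_D).
\end{equation}
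By (\ref{eq:cs}) and Cauchy--Schwarz, $1-sa\le r_s\le1$. Hence
$\alpha=1-Da+\varepsilon/2$ with $0\le\varepsilon\le D(D+1)a^2$. Substituting in
(\ref{eq:limit}), we have proved the following.

\emph{For every step size satisfying (\ref{eq:bound}) and every initial vector,
the excess MSE converges to}
\begin{equation}\label{eq:main}
\boxed{\;
\begin{gathered}
\xi_\infty=\frac{\rho N\eta J}{2-(\rho P+2DL)\eta+\varepsilon},\\
0\le\varepsilon\le D(D+1)L^2\eta^2 .
\end{gathered}\;}
\end{equation}

For $P=N+2L$ we have $\rho P+2DL=\rho N+2(D+\rho)L$. Thus (\ref{eq:bound}) is
(\ref{eq:kg1}), and (\ref{eq:main}) is (\ref{eq:kg2}) with its error made
explicit.

\subsection{Transient-State Analysis}
Assume (\ref{eq:bound}), and first let $J=0$. By (\ref{eq:conv}), each partial
sum $T$ of $\sum_k\xi_k$ satisfies $T\le G\xi_0+bGT$. The series therefore
converges, and its sum satisfies this relation with equality. By (\ref{eq:G}),
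\begin{equation}\label{eq:area}
\sum_{k\ge0}\xi_k=\frac{\xi_0}{2a\alpha-q}\le\frac{\xi_0}{\delta}.
\end{equation}
So the learning curve has exactly the area of a geometric decay with ratio
$1-2a\alpha+q$. The bound $\xi_0/\delta$ is least when (\ref{eq:delta}) is
greatest, which gives the optimum step size of \cite{kg} and its misadjustment:
\begin{equation}\label{eq:opt}
\hat\mu_{\mathrm{opt}}=\frac{\mucrit}{2},\qquad
M_{\mathrm{opt}}=\frac{\rho N}{(\rho P+2DL)(1+\varepsilon)} .
\end{equation}

Next allow any $J$, and let $\eta\to0$ with all other parameters fixed. By
(\ref{eq:tele}), $|h_k|\le1$ and $G=O(1/\eta)$. Since $b$ and $c$ are
$O(\eta^2)$, we get $B=O(1)$. Then (\ref{eq:H2}) shows that $\|\bg_k\|$, and
hence $\|\bv_{k+D}-\bv_k\|$, is $O(\eta)$ uniformly in $k$. Using (\ref{eq:H1})
and $\alpha=1+O(\eta)$,
\begin{align*}
\xi_{k+D+1}&=\xi_{k+D}-2a\langle\bv_k,\bv_{k+D}\rangle+\|\bg_k\|^2\\
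&=(1-2a\alpha)\xi_{k+D}+O(\eta^2).
\end{align*}
Summing the errors as a geometric series and using $\xi_0=\dots=\xi_D$, we
obtain, uniformly in $k$,
\begin{equation}\label{eq:geom}
\xi_k=(1-2L\eta\alpha)^k\xi_0+O(\eta).
\end{equation}
This is the transient law of \cite{kg}, whose slope factor equals $\alpha$ (see
Appendix~\ref{app:alpha}). In the convention $1-2L\eta\alpha=\exp(-1/(2\tau))$
used there, it gives $\tau\sim1/(4L\eta\alpha)$ and a slope of
$-5/(\tau\ln10)$~dB per block. Being of first order, (\ref{eq:geom}) does not
distinguish $\alpha$ from $1$. The exact role of $\alpha$ is given by
(\ref{eq:area}).

\section{Results and Discussion}
The proof is now complete. This section examines how far the formulas can be
relied on.

\subsection{Stability Analysis}
\subsubsection{White input}
Here (\ref{eq:bound}) holds with $\rho=1$ and $P=N+L+1$, without any moment
approximation. It reduces to (\ref{eq:dlms}) for $L=1$ and to (\ref{eq:blms})
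for $D=0$. Since $L+1\le2L$, every step size below (\ref{eq:kg1}) is stable.

\subsubsection{Sharpness}
The second inequality in (\ref{eq:limits}) holds for all step sizes, by Fatou's
lemma. If $J>0$ and $bG\ge1$, it forces $\xi_k\to\infty$. Thus $bG<1$ is the
exact stability condition under (\ref{eq:H1}) and (\ref{eq:H2}).

To compare it with (\ref{eq:bound}), we quote a theorem of Levin and May
\cite{levin}: all zeros of $\zeta^{D+1}-\zeta^D+a$ lie in $|\zeta|<1$ if and
only if
\begin{equation}\label{eq:lm}
0<a<2\sin\frac{\pi}{4D+2}.
\end{equation}
The $z$-transform of $h_k$ is $\zeta^{D+1}$ divided by this polynomial, so
(\ref{eq:lm}) is equivalent to $G<\infty$. In this range write
$a=2\sin(\theta/2)$, with $\phi=(\pi-(2D+1)\theta)/4\in(0,\pi/4)$. The closed
form found in \cite{delta}, and checked in Appendix~\ref{app:alpha}, can be
written as
\begin{equation}\label{eq:alpha}
2\alpha-a=2\cos(\theta/2)\tan\phi .
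\end{equation}
By (\ref{eq:G}), $bG<1$ means $\rho P\eta<2\alpha$. Since
$\tan\phi\le4\phi/\pi$ and $\theta\ge a$, this implies
\begin{equation*}
0<\rho P\eta-a<2-\tfrac{2}{\pi}(2D+1)a,
\end{equation*}
and hence $(\rho P+2DL)\eta<\pi$. The excess MSE therefore diverges whenever
$\hat\mu$ is at least $\pi/2$ times the bound (\ref{eq:bound}).

\subsubsection{Coloured input}
By (\ref{eq:exact}), the orthogonal expansion applies exactly to each coordinate
separately, with $a_i=L\hat\mu\lambda_i$ in place of $a$. Let $G_i$ and
$\alpha_i$ be the corresponding values of $G$ and $\alpha$, and let
$m_{k,i}=\lambda_i\E[v_{k,i}^2]$, so that $\xi_k=\sum_im_{k,i}$. Then $m_{k,i}$
satisfies (\ref{eq:conv}) with $b\xi_j+c$ replaced by
$L\hat\mu^2\lambda_i^2(m_{j,i}+\xi_j+J)$.

Put $\gamma_i=L\hat\mu^2\lambda_i^2G_i$ and $F=\sum_i\gamma_i/(1-\gamma_i)$.
Suppose that all $\gamma_i<1$ and $F<1$. The maxima $y_i=\max_{k\le n}m_{k,i}$
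and their sum $y$ satisfy
\begin{equation}\label{eq:modes}
y_i\le C+\gamma_i(y_i+y+J),
\end{equation}
with $C$ independent of $n$. Solving for $y_i$ and summing gives
$y\le C'+F(y+J)$, so $\xi_k$ is bounded. The upper limits of the $m_{k,i}$ then
satisfy (\ref{eq:modes}) with $C=0$, and the lower limits satisfy the reverse
inequality. Hence $\xi_k$ converges and, by (\ref{eq:G}),
\begin{equation}\label{eq:F}
M=\frac{F}{1-F},\qquad
F=\sum_{i}\frac{\hat\mu\lambda_i}{2\alpha_i-(L+1)\hat\mu\lambda_i}.
\end{equation}
Conversely, if $J>0$ and $\xi_k$ is bounded, the reverse inequalities force all
$\gamma_i<1$ and $F<1$. For $D=0$ this is the known criterion
\cite{fw,valeyre}, and for white input with $L=1$ it agrees with \cite{delta}.

A sufficient condition is
\begin{equation}\label{eq:colbound}
\hat\mu<\frac{2}{N\sigma^2+2S\lambda_{\max}},
\end{equation}
which equals (\ref{eq:kg1}) for white input. Indeed, it gives $(2D+1)a_i<2$, so
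$G_i<\infty$ by (\ref{eq:tele}). As $\alpha_i\ge1-Da_i$, each denominator in the
sum in (\ref{eq:F}) then exceeds $\hat\mu N\sigma^2$.

The bound (\ref{eq:kg1}) itself can fail. Take $N=2$, $L=1$, $D=26$, $J>0$, and
eigenvalues $1.8$ and $0.2$. Then $\sigma^2=1$ and $\rho=1.64$, so
(\ref{eq:kg1}) equals $1/29.28$ and admits $\hat\mu=1/30$. However,
$a_1=0.06>\pi/53$ violates (\ref{eq:lm}), so $G_1=\infty$ and $\xi_k\to\infty$.
For $\rho>1$, no proof of (\ref{eq:kg1}) can therefore dispense with the moment
approximations.

\subsection{Adaptation Accuracy}
For white input, (\ref{eq:kg2}) is an upper bound throughout the range
(\ref{eq:kg1}), because the exact denominator is larger by
$(L-1)\eta+\varepsilon$. For coloured input, (\ref{eq:F}) gives $M\sim N\eta/2$
as $\eta\to0$. The factor $\rho$ in the numerator of (\ref{eq:kg2}) is thus due
to the moment approximations.

The constant $N+2L$ of \cite{kg} also has a rigorous meaning. Suppose that the
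blocks are independent and white, but that the rows within each block are shifts
of one another. Appendix~\ref{app:shift} shows that
\begin{equation}\label{eq:toep}
\E\bigl[(\bX_k^T\bX_k)^2\bigr]\preceq L(N+2L)\sigma^4\mathbf{I}.
\end{equation}
Then (\ref{eq:H1}) still holds, and (\ref{eq:H2}) and (\ref{eq:conv}) hold as
upper bounds with $\rho=1$ and $P=N+2L$. So (\ref{eq:kg1}) still ensures
stability, and (\ref{eq:kg2}) bounds $\overline{\xi}$.

\subsection{Adaptation Speed}
For white input, the area (\ref{eq:area}) measured in samples is
\begin{equation*}
L\sum_k\xi_k=\frac{\xi_0}{\eta\,\bigl(2-(N+1+2S-L)\eta+\varepsilon\bigr)} .
\end{equation*}
At a fixed speedup and a small enough step size, it grows as block size is
exchanged for delay. This confirms the ordering reported in \cite{kg}. The same
bracket is the denominator of (\ref{eq:main}), so the misadjustment grows too,
by a relative amount $O(\eta)$. That trend is seen in the simulations of
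\cite[Table~II]{kg}.

\section{Conclusion}
The step-size bound and the excess MSE of the DBLMS algorithm have been derived
from an orthogonal expansion and one telescoping sum. The argument proves
convergence and bounds the error of the first-order formula. Applied to each
eigenvector separately, it also corrects the formulas for coloured input. As in
the original analysis, the blocks are assumed independent, and no claim is made
about the dependence between blocks that a tapped delay line creates.

\appendices
\numberwithin{equation}{section}
\section{Derivation of (\ref{eq:alpha})}\label{app:alpha}
Multiplying $h_{k+s+1}=h_{k+s}-ah_{k+s-D}$ by $h_k$ and summing over $k\ge0$
gives
\begin{equation}\label{eq:lag}
r_{s+1}=r_s-ar_{D-s},\qquad 0\le s<D,
\end{equation}
with $r_0=1$. This is the system whose last unknown is the slope factor of
\cite{kg}, written there as a ratio of determinants.

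The trial sequence $f_s=\cos(s\theta+\phi)$ of \cite{delta} also satisfies
(\ref{eq:lag}), since
\begin{equation*}
f_{s+1}-f_s=-a\sin\bigl((s+\tfrac12)\theta+\phi\bigr)=-af_{D-s}.
\end{equation*}
For any solution $r$ with $r_0=1$, put $W_s=r_sf_{D-s}-f_sr_{D-s}$. By
(\ref{eq:lag}) at $s$ and at $D-s-1$, both $W_s$ and $W_{s+1}$ equal
$r_{s+1}f_{D-s}-f_{s+1}r_{D-s}$. Hence $W_0=W_D=-W_0$, so $W_0=0$. The last
unknown is therefore unique, and
\begin{equation*}
\alpha=\frac{f_D}{f_0}=\frac{\sin(\theta/2+\phi)}{\cos\phi}
=\frac a2+\cos(\theta/2)\tan\phi .
\end{equation*}

\section{Derivation of (\ref{eq:toep})}\label{app:shift}
Let entry $(l,i)$ of $\bX_k$ be $x_{l-i}$, where the $x_t$ are independent
zero-mean Gaussian samples of variance $\sigma^2$. Entry $(i,j)$ of the left
side of (\ref{eq:toep}) is
\begin{equation*}
\sum_{l,l'=1}^{L}\sum_{p=1}^{N}\E[x_{l-i}\,x_{l-p}\,x_{l'-p}\,x_{l'-j}].
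\end{equation*}
The three Gaussian pairings contribute $\sigma^4$ times $L^2\mathbf{I}$,
$LN\mathbf{I}$, and a symmetric matrix $\mathbf{T}$, where $T_{ij}$ counts the
triples $(l,l',p)$ with $l-l'=i-p=p-j$. For a given $i$, the pair $(l,l')$
determines $p$ and $j$. Each row of $\mathbf{T}$ thus sums to at most $L^2$, so
$\mathbf{T}\preceq L^2\mathbf{I}$, and (\ref{eq:toep}) follows.

\end{document}
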